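# The Infinite Population Model Predicts Mean Fitness for $N^{8/(d+4)+o(1)}$ Generations: The Worst-Case Horizon for Proportional Selection and Centered Gaussian Mutation on Bounded Landscapes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how long the infinite population model predicts the mean fitness of an evolutionary algorithm with $N$ individuals. The algorithm uses proportional selection and centered Gaussian mutation in $\mathbb R^d$, with $d$ fixed. The fitness function is only assumed to be measurable and to lie between two positive constants. In this generality, earlier estimates cover $O(\log N)$ generations. We prove that, for every such function and every initial distribution, the prediction error tends to zero in probability, uniformly over $o(N^{8/(d+4)}/\log^5N)$ generations. This holds even when the predicted population density is wrong. The exponent is optimal in every dimension. We construct a smooth fitness function and an initial density for which the predicted mean fitness tends to the supremum of the function, while, along a sequence of population sizes, the real mean fitness falls to its infimum within $N^{8/(d+4)}(\log N)^{O(1)}$ generations.

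**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization; G.3 [Probability and Statistics]: Markov processes

**General Terms:** Algorithms; Theory

**Keywords:** Evolutionary Algorithm; Finite Population; Mean Fitness; Gaussian Mixture

## 1. INTRODUCTION

The dynamical systems approach replaces an evolutionary algorithm by a transition equation for the density of an infinite population. For continuous problems this equation is due to Qi and Palmieri [15]. Song and Li [18] made it solvable by approximating the fitness function and the density with Gaussian mixtures. They bounded the approximation error up to a prescribed generation, compared the predicted mean fitness with real runs, and left the error caused by the finite population open.

That error decides what the model says about the algorithm. It is hard to control under the hypothesis of [18], which is only that $0<g_{\min}\le g\le g_{\max}$ on all of $\mathbb R^d$. Nothing confines the population, and there need be no equilibrium density and no spectral gap. The model can also move all of its mass to a distant peak that no real individual ever visits.

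In this paper we study the mean fitness directly, without approximating the density. For fixed $d$ and $g_{\max}/g_{\min}$, and centered mutation, we obtain three results.

1. **Mean fitness is almost nondecreasing.** After a number of generations depending only on a tolerance, the real mean fitness does not drop by more than that tolerance for $o(N^{8/(d+4)}/\log^5N)$ generations, with high probability. This is uniform over fitness functions and initial distributions (Theorem 1).
2. **The model is right for that long.** For each fixed fitness function and initial distribution, it predicts the mean fitness throughout this period (Theorem 2). For continuous fitness functions, one Gaussian mixture model with a constant added to the fitness does so to any prescribed accuracy (Corollary 1).
3. **The exponent is exact.** On a time scale longer by a polylogarithmic factor, a landscape depending on $N$ can make the mean fitness follow any prescribed smooth curve (Theorem 3). One fixed landscape produces the largest possible prediction error along a sequence of population sizes (Theorem 4).

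Thus the population size needed to trust the mean fitness curve for $T$ generations is $T^{1/2+d/8+o(1)}$ in the worst case. In two dimensions, the setting of the experiments in [18], the horizon is $N^{4/3+o(1)}$.

Section 2 discusses earlier work. Section 3 sets up the model, Section 4 bounds the finite population error, and Section 5 shows that the horizon is optimal. Section 6 concludes.

## 2. RELATED WORK

The algorithm is a Feynman–Kac particle system. Its convergence at a fixed generation is well understood [4, 19]; see [1] for recent Wasserstein estimates for a related scheme. Without a stability assumption, the constants in such estimates grow at least exponentially with the generation number.

Estimates uniform in time are known under mixing conditions [5]. On noncompact spaces they are known under Lyapunov conditions [2], most recently with the rate $N^{-1/2}$ [6]. These results control the whole distribution, with better rates than ours, but they require stable infinite population dynamics. We know of no earlier polynomial horizon for arbitrary bounded landscapes.

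Tracking a few statistics instead of the density is the idea of the statistical mechanics approach [17]. Theorem 1 can also be read as a version of Fisher's fundamental theorem [9] that allows for mutation and sampling. The classical mechanism of sustained fitness loss, Muller's ratchet [8], uses one-way mutation. Our example has symmetric mutation and is closer in spirit to a Brownian motor [16].

Several tools are borrowed. Lemma 1 is a discrete-time form of Vogt's $t^{d/4}$ bound for Schrödinger semigroups [20], proved with exponential weights as in [13]. Davies and Simon [3] showed that inverse-square potentials produce polynomial growth of this kind, and our worst-case landscape contains such potentials. Lemma 3 adapts Kesten's ratio argument [14]. Conditioning on extinction and reweighting by a positive function are standard for branching processes [7]. Section 5 uses the Fleming–Viot generator [10] and moment calculations of the kind found in [8, 12].

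## 3. THE MODEL AND ITS MEAN FITNESS

### 3.1 Notations and Preliminaries

After a linear change of coordinates, a nondegenerate centered Gaussian mutation has covariance $I_d$. After rescaling, the measurable fitness function satisfies

$$1\le g(x)\le\kappa,\qquad x\in\mathbb R^d,\tag{1}$$

where $\kappa>1$ is fixed.

> **Algorithm 1.** Draw $N$ independent individuals from $f_0$. To form each new generation, repeat the following $N$ times independently: choose a parent with probability proportional to $g$, and add a standard Gaussian vector to it.

Here $f_0$ may be any probability measure. We write $\eta(\phi)=\int\phi\,d\eta$, and $K$ denotes convolution with the standard Gaussian density. Let $\eta_k$ be the empirical measure of generation $k$, and let $\mathcal F_k$ be the history up to that generation. Given $\mathcal F_k$, the next individuals are independent with law

$$\phi\mapsto\eta_k(gK\phi)/\eta_k(g).\tag{2}$$

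The infinite population model is $f_{k+1}(\phi)=f_k(gK\phi)/f_k(g)$. The two mean fitness values and their running products are

$$\bar g_k=f_k(g),\qquad \bar g_k^N=\eta_k(g),\qquad z_k=\prod_{t<k}\bar g_t=f_0((gK)^k1),\qquad Z_k=\prod_{t<k}\bar g^N_t .$$

We put

$$\ell=\log N,\qquad T_N=N^{8/(d+4)},\qquad \delta(n)=\sqrt{(\log n)/n}.$$

Throughout, $N$ is large. Until Section 5, constants $c,C$ depend only on $d$ and $\kappa$. A quantity is *negligible* if it decays faster than every power of $N$, uniformly in $g$ and the initial state. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

For a bounded positive function $a$, let $S_a=a^{1/2}Ka^{1/2}$. This is a positive semidefinite operator on $L^2(\mathbb R^d)$. We use two standard facts.

* *Schur's test.* If $aKw\le w$ for some strictly positive $w$, then $\|S_a\|\le1$.
* *Freedman's inequality* [11]. A martingale with increments bounded by $\omega$ and total conditional variance at most $\sigma^2$ deviates from its initial value by $x$ with probability at most $2\exp(-x^2/(2\sigma^2+2\omega x))$.

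### 3.2 Three Properties of the Transition Operator

#### 3.2.1 Growth of Total Mass

**Lemma 1.** *Let $0<a\le\kappa$ and $\|S_a\|\le1$, and let $q_n$ be the kernel of $(aK)^n$. There is $C_0=C_0(d,\kappa)\ge1$ such that, for all $x$ and $n\ge1$,*

$$\int q_n(x,x')\,e^{|x'-x|_\infty/(2\sqrt n)}\,dx'\le C_0n^{d/4}.$$

*Proof.* The case $n=1$ is immediate. Write $S=S_a$. For $|\xi|\le1$, let $S^\xi$ have kernel $S(x,x')e^{\xi\cdot(x-x')}$. Expanding the exponential gives $S^\xi=S+A+A'$, where $A$ is antisymmetric, $\|A\|\le C|\xi|$ and $\|A'\|\le C|\xi|^2$.

Take a real unit vector $\phi$ and put $\beta=\|\phi-S\phi\|$. Since $0\le S\le1$, we have $\|S\phi\|^2\le1-\beta^2$. Antisymmetry gives $\langle S\phi,A\phi\rangle=\langle S\phi-\phi,A\phi\rangle\le\beta\|A\|$. Hence $\|(S+A)\phi\|^2\le1+2\|A\|^2$, and so $\|S^\xi\|\le e^{C|\xi|^2}$.

For $n\ge2$ we have $q_n(x,\cdot)=a(x)Ka^{1/2}S^{n-2}a^{1/2}K(x,\cdot)$. Conjugating each factor by the exponential weight yields

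$$\int q_n(x,x')^2e^{2\xi\cdot(x'-x)}dx'\le Ce^{Cn|\xi|^2}.$$

Sum over the $2d$ vectors $\xi$ of length $n^{-1/2}$ along the axes. This gives $\int q_n^2\,e^{2|x'-x|_\infty/\sqrt n}dx'\le C$. The Cauchy–Schwarz inequality finishes the proof, because $\int e^{-|u|_\infty/\sqrt n}du=Cn^{d/2}$. □

#### 3.2.2 The Survival Function

**Lemma 2.** *For $0<a\le\kappa$ there are functions $0\le v\le\kappa$ and $0<a^\circ\le a$ such that*

$$v=aK(1-e^{-v}),\qquad a-a^\circ\le\kappa v/2,\qquad\|S_{a^\circ}\|\le1.$$

*Proof.* For $\varepsilon>0$, iterate $v\mapsto\varepsilon+aK(1-e^{-v})$ starting from $0$. The iterates increase to a fixed point $v_\varepsilon$. Put $w_\varepsilon=1-e^{-v_\varepsilon}$ and $a_\varepsilon=aw_\varepsilon/v_\varepsilon$. Then $a_\varepsilon Kw_\varepsilon\le w_\varepsilon$, so $\|S_{a_\varepsilon}\|\le1$.

As $\varepsilon\downarrow0$, the functions $v_\varepsilon$ decrease to a solution $v$. The functions $a_\varepsilon$ increase to $a^\circ=a(1-e^{-v})/v$, where the ratio is read as $1$ at $v=0$. The norm bound passes to the limit, and $(1-e^{-v})/v\ge1-v/2$. □

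The equation for $1-e^{-v}$ is the equation for the survival probability of a branching random walk with Poisson($a$) offspring. Lemmas 1 and 2 together say that growth beyond a factor of order $n^{d/4}$ must pass through individuals whose lineages can survive.

#### 3.2.3 Loss in One Generation

**Lemma 3.** *For every initial distribution and $n\ge1$, we have $\bar g_{n+1}\ge\bar g_n-C/n$.*

*Proof.* We may assume $n\ge4$. Let $q_j$ be the kernel of $(gK)^j$, and give paths $(x_0,\dots,x_n)$ the law $z_n^{-1}f_0(dx_0)\prod_{t<n}q_1(x_t,x_{t+1})dx_{t+1}$. For $1\le i\le p=\lfloor n/2\rfloor$, put $r_i=(q_3/q_2)(x_{2i-2},x_{2i})$. Multiplying by $r_i$ inserts one step into the path. Therefore

$$\mathbb Er_i=\bar g_n,\qquad \mathbb Er_ir_j=\bar g_n\bar g_{n+1}\quad(i\ne j).$$

The kernel $q_j$ lies between the kernel of $K^j$ and $\kappa^j$ times that kernel. So both $(q_3/q_2)^2$ and $q_6/q_2$ are within constant factors of $e^{|x-x'|^2/6}$. It follows that $\mathbb Er_i^2\le Cz_{n+4}/z_n\le C$. Now $\mathbb E(\sum r_i)^2\ge p^2\bar g_n^2$ gives $p(p-1)\bar g_n\bar g_{n+1}\ge p^2\bar g_n^2-Cp$, which proves the claim. □

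## 4. FINITE POPULATION ERROR ANALYSIS

We use two window lengths,

$$n_0=\lfloor \ell/(10\log\kappa)\rfloor,\qquad n_1=\lfloor(N/\ell^2)^{4/(d+4)}\rfloor .$$

### 4.1 Short Windows

Let $k\le n_0+1$ and $\phi\in\{1,g\}$. By (2), $Z_t\eta_t((gK)^{k-t}\phi)$ is a martingale for $t\le k$. Reveal the individuals one at a time. There are then at most $N(k+1)$ increments, each bounded by $\kappa^{k+1}/N$. Freedman's inequality and $Z_k,z_k\ge1$ give the standard estimate

$$\max_{k\le n_0+1}|\bar g^N_k-\bar g_k|\le N^{-1/4}\quad\text{w.o.p.}\tag{3}$$

The same estimate holds from any generation $t$ onward if the model is restarted from $\eta_t$.

### 4.2 Long Windows

On longer windows the algorithm need not follow the model. The next lemma shows that $\log Z_k$ is nevertheless almost convex.

**Lemma 4.** *For any initial population and $2\le n\le n_1$, w.o.p.*

$$\log Z_k\le\frac kn\log Z_n+C\log n\qquad(0\le k\le n).$$

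*Proof.* Put

$$\Gamma=C_0n^{d/4},\qquad J=\frac N{n\Gamma}\ge\frac{\ell^2}{C_0},\qquad\zeta=\frac1{8\kappa n\Gamma}.$$

Fix $k\le n$, $\rho\in[1,\kappa]$ and $M>0$, and let $\theta_t=Z_t\rho^{-t}/M$. Note that $\theta_{t+1}$ is $\mathcal F_t$-measurable. We first show that the event

$$\mathcal B=\Big\{\max_{t\le n}\theta_t\le1,\quad\theta_k\ge\tfrac12,\quad\theta_0\le\tfrac\zeta{2\kappa},\quad\theta_n\le\tfrac\zeta{2\kappa}\Big\}$$

has negligible probability. Apply Lemma 2 to $a=g/\rho$, and put $V_t=\theta_t\eta_t(v)$.

*A rise of $\theta$ forces $V$ to become large.* Let $u_j=(a^\circ K)^j1$, so that $u_j\le\Gamma$ for $j\le n$ by Lemma 1. Put $U_t=\theta_t\eta_t(u_{k-t})$. By (2),

$$\mathbb E[U_{t+1}\mid\mathcal F_t]=\theta_t\eta_t(aKu_{k-t-1})\le U_t+\kappa\Gamma V_t/2.$$

Suppose $\theta_{t+1}\le1$ and $0\le\beta\le N/\Gamma$. Independence and the bound $e^x\le1+x+x^2$ on $[0,1]$ give

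$$\mathbb E[e^{\beta U_{t+1}}\mid\mathcal F_t]\le\exp\big((\beta+\beta^2\Gamma/N)\,\mathbb E[U_{t+1}\mid\mathcal F_t]\big).$$

The numbers $\beta_t=Jn/(n+t)$ lie in $[J/2,J]$ and satisfy $\beta_{t+1}+\beta_{t+1}^2\Gamma/N\le\beta_t$. Hence

$$\exp\Big(\beta_tU_t-\tfrac12J\kappa\Gamma\sum_{j<t}V_j\Big)\,1\{\theta_0,\dots,\theta_t\le1\}$$

is a supermartingale for $t\le k$. If $\theta_0\le\zeta/(2\kappa)$, it starts at a value at most $e^{J/16}$. If $\mathcal B$ occurs and $V_j\le\zeta$ for all $j<k$, it ends at a value at least $e^{J/4-J/16}$. This case has probability at most $e^{-J/8}$.

*Once large, $V$ stays large.* For $0\le\theta\le1$, concavity gives $1-e^{-\theta v}\ge\theta(1-e^{-v})$. So if $\theta_{t+1}\le1$,

$$\mathbb E[e^{-NV_{t+1}}\mid\mathcal F_t]\le\exp\big(-N\theta_t\eta_t(aK(1-e^{-v}))\big)=e^{-NV_t}.$$

Thus $e^{-NV_t}1\{\theta_0,\dots,\theta_t\le1\}$ is a supermartingale. Start it at the first time when $V_t>\zeta$. On $\mathcal B$ we have $V_n\le\kappa\theta_n\le\zeta/2$, so this case has probability at most $e^{-N\zeta/2}=e^{-J/(16\kappa)}$.

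*Union bound.* Suppose $\log Z_t-(t/n)\log Z_n>\log(2\kappa/\zeta)+1$ for some $t\le n$. Define $\rho$ by $n\log\rho=\lfloor\log Z_n\rfloor$. Let $k$ maximize $Z_k\rho^{-k}$, and let $M$ be the least power of two that is at least this maximum. Then $M\ge2e\kappa/\zeta$, while $Z_0=1$ and $Z_n\rho^{-n}\le e$. So $\mathcal B$ occurs for this triple $(k,\rho,M)$. There are only $O(n^3)$ possible triples. □

### 4.3 Overall Error

**Theorem 1.** *For every $g$ satisfying (1) and every $f_0$, w.o.p. the following holds for all $2\le k\le k'\le N^2$:*

$$\bar g^N_{k'}\ \ge\ \bar g^N_k-C\,\delta(\min(k,n_0))-C\,\frac{(k'-k)\log^5N}{N^{8/(d+4)}}.$$

*Proof.* For an interval $I$ of generations, let $A(I)$ be the average of $\log\bar g^N_t$ over $I$. Apply Lemma 4 to all intervals $I\subset[0,N^2]$ with $2\le|I|\le n_1$. W.o.p., every initial segment $I'$ and final segment $I''$ of such an interval satisfy

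$$A(I')-C\frac{\log|I|}{|I'|}\le A(I)\le A(I'')+C\frac{\log|I|}{|I''|}.\tag{4}$$

Suppose $|I'|=|I''|=r\ge2$. Enlarge each segment to $I$ by successive doublings, applying (4) at each step. Summing shows that both error terms can be replaced by $C(\log r)/r$.

A longer interval $I$ can be cut into consecutive pieces with lengths between $n_1/5$ and $n_1/2$. Applying (4) to the union of two neighbors shows that $A$ drops by at most $C(\log n_1)/n_1$ from one piece to the next. Since $(\log n_1)/n_1^2\le C\ell^5/T_N$, every interval $I\subset[0,N^2]$ satisfies

$$A(I')-A(I'')\le C\frac{\log r}r+C\frac{|I|\ell^5}{T_N},\qquad 2\le r\le\min(|I|,n_1/5).\tag{5}$$

Now put $n=\min(k,n_0)$. For $t\ge k$, restart the model from $\eta_{t-n}$. Lemma 3 and (3) give $\bar g^N_{t+1}\ge\bar g^N_t-C/n$, w.o.p. simultaneously for all these $t$ and $n$.

Let $r=\lceil\sqrt{n\log n}\rceil$. If $k'-k<r$, this one-step bound proves the claim. Otherwise take $I=[k,k']$. The one-step bound gives $\log\bar g^N_k\le A(I')+Cr/n$ and $\log\bar g^N_{k'}\ge A(I'')-Cr/n$. Combine these with (5) and (1). □

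**Theorem 2.** *Let $g$ satisfy (1), let $f_0$ be arbitrary, and put $\lambda=\|S_g\|$. Then $\bar g_k\to\lambda$. Moreover, w.o.p., for all $T\le N^2$,*

$$\max_{k\le T}|\bar g^N_k-\bar g_k|\le|\lambda-\bar g_{n_0}|+C\delta(n_0)+C\,\frac{T\log^5N}{N^{8/(d+4)}}.$$

*In particular, for fixed $g$ and $f_0$, the left side tends to zero in probability whenever $T=o(N^{8/(d+4)}/\log^5N)$.*

*Proof.* Let $N\to\infty$ in Theorem 1 with $k,k'$ fixed, and use (3). This gives $\bar g_{k'}\ge\bar g_k-C\delta(k)$. Hence $\bar g_k$ converges, and its limit equals $\lim z_n^{1/n}$.

Lemma 1 with $a=g/\lambda$ gives $z_n\le C_0n^{d/4}\lambda^n$. Conversely, let $\phi\ge0$ be a bounded, compactly supported unit vector in $L^2$. The density $K(gf_0)$ is bounded below on its support. Positivity and Jensen's inequality for the spectral measure give

$$z_n=\int g^{1/2}K(gf_0)\;S_g^{n-2}g^{1/2}\ \ge\ c_\phi\langle\phi,S_g^{n-2}\phi\rangle\ \ge\ c_\phi\langle\phi,S_g\phi\rangle^{n-2}.$$

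The supremum of $\langle\phi,S_g\phi\rangle$ over these $\phi$ is $\lambda$. So the limit is $\lambda$, and for every initial distribution

$$\bar g_k-C\delta(k)\le\bar g_{k'}\le\lambda+C\delta(k),\qquad 2\le k\le k'.\tag{6}$$

For generations up to $n_0$, use (3). For a later generation $t$, Theorem 1 and (3) bound $\bar g^N_t$ below by $\bar g_{n_0}-C\delta(n_0)-CT\ell^5/T_N$. Restarting the model from $\eta_{t-n_0}$ and using (3) and (6) bounds it above by $\lambda+C\delta(n_0)$. By (6), $\bar g_t$ lies in the same interval. □

Theorem 2 carries over to the solvable model of [18]. We add a constant to the approximate fitness function. The transition equation then still maps finite Gaussian mixtures to finite Gaussian mixtures.

**Corollary 1.** *Let $g$ be continuous and satisfy (1), let $f_0$ be a density, and let $\varepsilon>0$. There are finite Gaussian mixtures $\hat f_0$ and $\hat g-1$ whose infinite population model satisfies $\sup_{k\ge0}|\hat f_k(\hat g)-\bar g_k|<\varepsilon$. With probability tending to one, this model predicts $\bar g^N_k$ within $2\varepsilon$ throughout the horizon of Theorem 2.*

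*Proof.* Cut off $g-1$ continuously outside a large ball, smooth it with a narrow Gaussian, and take a Riemann sum. For any $\varepsilon'\in(0,1)$ this gives $1\le\hat g\le(1+\varepsilon')g$ everywhere and $|\hat g-g|\le\varepsilon'$ on the ball. In particular $\|S_{\hat g}\|\le(1+\varepsilon')\lambda$. Approximate $f_0$ in $L^1$ by a finite Gaussian mixture density.

First choose $n$ so that $|\lambda-\bar g_n|+C\delta(n)$ is small, with $C$ the constant for the ratio $2\kappa$. Then refine the approximations until the two mean fitness curves are close up to generation $n$, which is possible by dominated convergence. Applying (6) to both models controls all later generations. □

## 5. OPTIMALITY OF THE HORIZON

The construction has three layers. A fine periodic pattern makes the population descend mostly from a small fraction of its members, which lowers its effective size to $N_e\approx N^{4/(d+4)}$. A coarser asymmetric ripple turns the resulting sampling noise into steady motion. Finally, a very gentle slope is added, and the population travels along it whether it leads up or down.

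### 5.1 A Landscape with Small Effective Population Size

Fix a smooth function $\gamma:\mathbb R\to(1,\kappa)$ whose derivative has compact support. Let $\tau=\ell^{-p}$, where $p$ is a large constant depending only on $d$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\ell$ whose exponents depend on neither $p$ nor $\gamma$. Multiplicative constants may depend on both. Define

$$R=(\tau^4N)^{2/(d+4)},\qquad h(x)=\Big(\ell^2+R^2\sum_{i=1}^d\sin^2(\pi x_i/R)\Big)^{-d/4}.$$

On the cell $[-R/2,R/2]^d$ we have $h\asymp(\ell+|x|)^{-d/2}$. Also $|\nabla\log h|\le C/\ell$, so $h/Kh=1+O(1/\ell)$.

Let $(X_t)$ be the Markov chain with transition operator $P\phi=K(h\phi)/Kh$. Modulo $R\mathbb Z^d$, it is reversible with stationary law $\nu\propto hKh\,dx$. Integration over the cell gives $\int hKh\asymp\ell$, $\nu(h)=\tilde\Theta(1)$ and $\nu(1/h)=\tilde\Theta(R^{d/2})$. Put

$$N_e=\frac N{\nu(h)\,\nu(1/h)}=\tilde\Theta(R^2/\tau^4).$$

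**Lemma 5.** *Let $\xi_t$ be the first coordinate of $X_t-X_0$. There are $b=\tilde\Theta(R^2)$ and $D=\tilde\Theta(1)$ such that, uniformly in $X_0$:*

1. *$\|P^t\phi-\nu(\phi)\|_\infty\le e^{-\ell^2}\|\phi\|_\infty$ for $R\mathbb Z^d$-periodic $\phi$ and $t\ge b$;*
2. *$\mathbb Ee^{|\xi_t|/(2\sqrt t)}\le N^C$ for $1\le t\le N$;*
3. *$\mathbb E\xi_t=\tilde O(R)$ and $\mathbb E\xi_t^2=Dt+\tilde O(R\sqrt t)$ for $b\le t\le N$.*

*Proof.* (1) Consider the $O(\ell)$ cubes centered at the origin with sides $r_j=2^{-j}R\ge\ell$, and let $u_j$ be their uniform probability densities. On the cell, $h^2\asymp\sum_ju_j$. Subdividing segments into $O(r_j)$ steps of length at most one gives the usual Poincaré inequality on the $j$th cube:

$$\mathrm{Var}_{u_j}\phi\le Cr_j^{2-d}\iint_{|x-x'|\le1}(\phi(x)-\phi(x'))^2dx\,dx'.$$

Since $h^2\ge cr_j^{-d}$ on that cube, the right side is at most $CR^2\ell\,\mathcal E(\phi)$, where $\mathcal E(\phi)=\nu(\phi(1-P)\phi)$.

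Since $u_{j+1}\le2^du_j$, the means of $\phi$ on consecutive cubes differ by at most $C(\mathrm{Var}_{u_j}\phi)^{1/2}$. Summing over the cubes gives $\mathrm{Var}_\nu\phi\le\tilde O(R^2)\mathcal E(\phi)$. Moreover, $P$ is positive semidefinite and maps $L^2(\nu)$ to $L^\infty$ with norm at most $N^C$. This proves (1).

(2) Put $a=h/Kh$. Schur's test gives $\|S_a\|\le1$, and $P^t\phi=h^{-1}(aK)^t(h\phi)$. Apply Lemma 1 and $\max h/\min h\le CR^{d/2}$.

(3) The bounded periodic function $\psi(x)=\mathbb E_x\xi_1$ is odd, so $\nu(\psi)=0$. Put $\chi=\sum_{t\ge0}P^t\psi$. The first $b$ terms sum to $\mathbb E_x\xi_b$, which is $\tilde O(R)$ by (2). The rest is negligible by (1). Thus $\|\chi\|_\infty=\tilde O(R)$.

The process $M_t=\xi_t+\chi(X_t)-\chi(X_0)$ is a martingale, and $\mathbb EM_b^2=\tilde O(R^2)$. Let $D=\mathbb E_\nu M_1^2$. Then $D=b^{-1}\mathbb E_\nu M_b^2=\tilde O(1)$, and (1) gives $\mathbb EM_t^2=Dt+\tilde O(R^2)$. Both moment estimates follow. Finally,

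$$D\ge\frac c{\ell R^d}\int_{\rm cell}\int_{\mathbb R^d}K(0,u)\big(u_1+\chi(x+u)-\chi(x)\big)^2du\,dx\ge\frac c\ell,$$

because the cross term vanishes by periodicity. □

We now define the landscape:

$$y=\frac{x_1}{\sqrt{DN_e}},\qquad s(y)=2\cos y-2\sin2y,\qquad\epsilon=\ell^{-2},$$

$$g(x)=\frac{h(x)}{Kh(x)}\;e^{\epsilon s(y)/N_e}\;\gamma\Big(\frac y{\ell^9N_e}\Big).\tag{7}$$

The first two factors are $1+o(1)$ uniformly. So $g$ is smooth and satisfies (1) for large $N$.

### 5.2 Dynamics over One Block

For a population with empirical measure $\eta$, define a probability measure on $\mathbb R$ by $\mu(f)=\eta(hf(y))/\eta(h)$. For $F(\mu)=\prod_{a=1}^r\mu(f_a)$, set

$$\mathcal L_0F=\sum_a\tfrac12\mu(f_a'')\prod_{j\ne a}\mu(f_j)+\sum_{a<a'}\mathrm{Cov}_\mu(f_a,f_{a'})\prod_{j\ne a,a'}\mu(f_j),$$

$$\mathcal SF=\sum_a\mathrm{Cov}_\mu(f_a,s)\prod_{j\ne a}\mu(f_j),\qquad\mathcal L=\mathcal L_0+\epsilon\mathcal S .$$

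This is the Fleming–Viot generator. We use it only as a differential operator on polynomials in $\mu$.

For a set $A$ of indices, write $f_A=\prod_{a\in A}f_a$. Put $F^*=\sum_\sigma\prod_{A\in\sigma}\mu(f_A)$, where $\sigma$ runs over the partitions of $\{1,\dots,r\}$.

A *block* consists of $B=\lceil\tau N_e\rceil$ generations. A population is *narrow* if its $y$ values lie in an interval $I$ of length $16\ell$. Let $y_0$ be the center of $I$, and let $I^+$ be $I$ enlarged by one at each end.

**Lemma 6.** *Run one block from a narrow population, taking $\mu$ to $\mu'$. There is an event $\mathcal G$ of overwhelming probability on which all $y$ values stay in $I^+$, and which has the following property. If $r$ is fixed, and $f_a>0$ and $|f_a^{(j)}|\le Cf_a$ on $I^+$ for $j\le3$, then*

$$\mathbb E[F(\mu')1_{\mathcal G}]=F(\mu)+\tau\mathcal LF(\mu)+O(\tau\ell^{-8})F^*(\mu).$$

*Proof.* Divide $g$ by the constant $\gamma(y_0/(\ell^9N_e))$, which does not change the algorithm. Where $y\notin I^+$, replace the resulting ratio of $\gamma$ values by $1$. This has no effect unless an individual leaves $I^+$. We now have, on all of $\mathbb R^d$,

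$$g=(h/Kh)\,e^V,\qquad V=(\epsilon s(y)+O(\ell^{-8}))/N_e.$$

Normalize $f_a(y_0)=1$ and set $f_a=1$ outside $I^+$. Then $N^{-C}\le f_a\le N^C$ everywhere.

Multiply all $Z_t$ by a common constant so that the measures $Y_t(\phi)=Z_t\eta_t(h\phi)$ satisfy $Y_0(1)=1$. With $Q=e^VP$, equation (2) gives $\mathbb E[Y_{t+1}(\phi)\mid\mathcal F_t]=Y_t(Q\phi)$. Also $Z_t=Y_t(1/h)$.

*Step 1: concentration.* Stop at the first time when $Y_t(1)>2$. Up to and including that time, $Z_t\le4\max(1/h)$. So each individual has weight $Z_th/N\le\omega$ in $Y_t$, where $\omega=\tilde O(1/N_e)$.

For $0\le\phi\le1$ and $t\le B$, reveal the stopped martingale $j\mapsto Y_j(Q^{t-j}\phi)$ one individual at a time. Its increments are $O(\omega)$, and its total conditional variance is $O(B\omega)=\tilde O(\tau)$. By Freedman's inequality it moves by $\tilde O(\sqrt\tau)$ w.o.p.

Taking $\phi=1$ for each $t\le B$ shows that w.o.p. no stopping occurs. Taking also $\phi$ proportional to $1/h$, and using Lemma 5(1), gives w.o.p.

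$$Y_t(1)=1+\tilde O(\sqrt\tau),\qquad z_t^-\le Z_t\le z_t^+\qquad(t\le B).\tag{8}$$

Here the bounds are deterministic. They are $z_t^\pm=\nu(1/h)(1\pm\tilde O(\sqrt\tau))$ for $t\ge b$, and $z_t^-=0$, $z_t^+=4\max(1/h)$ for $t<b$.

By Lemma 5(2), w.o.p. the $y$ coordinate of the chain $(X_t)$ moves by only $\tilde O(\sqrt\tau)$ throughout a block. Hence $\mathbb EY_t(1_{y\notin I^+})=Y_0(Q^t1_{y\notin I^+})$ is negligible. Under (8), every individual has weight at least $N^{-2}$. So w.o.p. none leaves $I^+$. Let $\mathcal G$ be this event intersected with (8).

*Step 2: product moments.* Expand a product of sums over individuals, and group the factors that use the same individual. For $\phi_a\ge0$ this gives

$$\mathbb E\Big[\prod_aY_t(\phi_a)\,\Big|\,\mathcal F_{t-1}\Big]=\sum_\sigma c_\sigma\prod_{A\in\sigma}Y_{t-1}\Big(Q\big[(Z_th/N)^{|A|-1}\phi_A\big]\Big),\tag{9}$$

where $c_\sigma=\prod_{j<|\sigma|}(1-j/N)=1-O(1/N)$.

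Iterate (9) backward from $t=B$. At time $t$, carry the indicator that $z_j^-\le Z_j\le z_j^+$ for all $j\le t$; it is $\mathcal F_{t-1}$-measurable. All terms are nonnegative, so substituting $z_t^\pm$ for $Z_t$ gives upper and lower bounds. Changing one indicator to the previous one, or to $1_{\mathcal G}$, has negligible cost, because the integrands are at most $N^C$ on these events.

The result is a sum over histories in which $r$ lines merge. Each line evolves by $Q$, and each line lost at time $t$ contributes a factor $z_t^\pm h/N=\tilde O(1/N_e)$. The factors $c_\sigma$ cause a relative error $O(B/N)$, which is $O(\tau\ell^{-8})$. Up to negligible errors, each line moves by $\tilde O(\sqrt\tau)$ in $y$. There are three cases.

* *No merger.* The contribution is $\prod_aY_0(Q^Bf_a)$. Taylor's formula and Lemma 5(3) give, for $y\in I$,
$$Q^Bf_a=f_a+\tau(f_a''/2+\epsilon sf_a)+\big(O(\tau\ell^{-8})+\tilde O(\tau^{3/2})\big)f_a .$$
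Here we used $R/\sqrt{DN_e}=\tilde O(\tau^2)$.
* *Only $a$ and $a'$ merge, at time $t$.* The contribution is
$$(1+\tilde O(\sqrt\tau))\,\frac{z_t^\pm}N\,Y_0(f_af_{a'}P^th)\prod_{j\ne a,a'}\mu(f_j).$$
For $t\ge b$ we have $z_t^\pm P^th/N=(1+\tilde O(\sqrt\tau))/N_e$. The times $t<b$ have total weight $\tilde O(b/N_e)=\tilde O(\tau^4)$. So the sum over $t$ is $(\tau+\tilde O(\tau^{3/2}))\,\mu(f_af_{a'})\prod_{j\ne a,a'}\mu(f_j)$.
* *At least two lines are lost.* The total contribution is $\tilde O(\tau^2)F^*$.

Choose $p$ so large that $\tilde O(\tau^{3/2})\le\tau\ell^{-8}$. We have shown that

$$\mathbb E\Big[1_{\mathcal G}\prod_aY_B(f_a)\Big]=F+\tau\Big(\mathcal LF+r\epsilon\mu(s)F+\tbinom r2F\Big)+O(\tau\ell^{-8})F^*.\tag{10}$$

*Step 3: normalization.* We have $F(\mu')=Y_B(1)^{-r}\prod_aY_B(f_a)$. Replace $x^{-r}$ by its quadratic Taylor polynomial $q$ at $1$. By (8), the relative error is $\tilde O(\tau^{3/2})$. Apply (10) with up to two additional functions equal to $1$. The coefficient of $\tau$ changes by

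$$\big(q'(1)(\epsilon\mu(s)+r)+\tfrac12q''(1)\big)F=-r\epsilon\mu(s)F-\tbinom r2F,$$

which proves the lemma. □

### 5.3 The Ratchet

Let $\mathcal V$ be the span of the functionals

$$\int\Big(c_0+\sum_{a=1}^rc_ay_a\Big)e^{i\sum_ak_ay_a}\,d\mu^{\otimes r},\qquad k_a\in\mathbb Z,\quad\sum_{a=1}^rc_a=0 .$$

On narrow populations, each fixed element of $\mathcal V$ is $O(\ell)$, wherever the population is located.

**Lemma 7.** *There are real $F_1,F_2,F_3\in\mathcal V$, independent of $\epsilon$, such that $\Phi=\mu(y)+\epsilon F_1+\epsilon^2F_2+\epsilon^3F_3$ satisfies*

$$\mathcal L\Phi=c_*\epsilon^3+\epsilon^4\mathcal SF_3,\qquad c_*=326/5775.$$

*Proof.* Both $\mathcal L_0$ and $\mathcal S$ preserve $\mathcal V$. Also $\mathcal L_0\mu(y)=0$ and $\mathcal S\mu(y)\in\mathcal V$.

The operator $\mathcal L_0$ multiplies a spanning functional by $-\binom r2-\sum_ak_a^2/2$, and adds terms with fewer variables or with no linear part. The multiplier vanishes only for constants. So $\mathcal L_0$ is invertible on $\mathcal V$ modulo constants.

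Consequently each $F\in\mathcal V$ has a unique decomposition $F=\Pi F-\mathcal L_0\mathcal RF$, with $\Pi F$ constant and $\Pi\mathcal RF=0$. We have $\Pi\mathcal L_0=0$, and $\Pi$ kills all terms with $\sum_ak_a\ne0$. Put $F_0=\mu(y)$ and $F_n=\mathcal R\mathcal SF_{n-1}$. Then

$$\mathcal L\Phi=\sum_{n=1}^3\epsilon^n\,\Pi\mathcal SF_{n-1}+\epsilon^4\mathcal SF_3.$$

It remains to compute three constants.

*Rules for cumulants.* Write $[f_1,\dots,f_r]$ for the joint cumulant under $\mu$. The operator $\mathcal S$ appends the argument $s$. The action of $\mathcal L_0$ follows from the product rule and from expanding in $\phi$ the identity

$$\mathcal L_0\log\mu(e^\phi)=\frac{\mu((\phi''+\phi'^2)e^\phi)}{2\mu(e^\phi)}-\frac12\Big(\frac{\mu(e^{2\phi})}{\mu(e^\phi)^2}-1\Big).$$

The first part, due to mutation, is a derivation. On a cumulant it sums over all ways of replacing one argument $f$ by $f''/2$, or two arguments $f,\tilde f$ by the single argument $f'\tilde f'$.

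The second part, due to sampling, multiplies cumulants of orders $1,2,3$ by $0,-1,-3$. It sends $[f_1][f_2,f_3]$ to $[f_1,f_2,f_3]-[f_1][f_2,f_3]$. If $U$ is a fourth cumulant and $W$ is the sum of the three products of covariances obtained by pairing its arguments, it sends $U$ to $-7U-2W$ and $W$ to $3U$.

*Values of $\Pi$.* Let $e_k=e^{iky}$. Applying $\Pi\mathcal L_0=0$ successively gives

$$\Pi[e_k,e_{-k}]=\frac{k^2}{1+k^2},\qquad\Pi[y,e_k,e_{-k}]=0,\qquad\Pi\big([e_{-k}][y,e_k]\big)=\frac{ik}{(1+k^2)^2},$$

$$\Pi[e_1,e_1,e_{-2}]=\tfrac15,\qquad\Pi\big([e_1][e_1,e_{-2}]\big)=\tfrac3{10},\qquad\Pi\big([e_{-2}][e_1,e_1]\big)=0.$$

For $U=[y,e_1,e_1,e_{-2}]$, the equations $\Pi\mathcal L_0U=\Pi\mathcal L_0W=0$ read

$$-10\,\Pi U-2\,\Pi W=0,\qquad3\,\Pi U-3\,\Pi W+i\big(\tfrac35+1+\tfrac2{25}\big)=0.$$

Hence $\Pi U=-7i/75$.

*The three constants.* Let $\mathcal S_m$ be $\mathcal S$ with $e_m$ in place of $s$. Put $\Psi_m=\Pi\mathcal S_m\mathcal R$ and $\alpha_k=k^2/2$. For $m\ne0$ the rules give

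$$\Psi_m[e_{-m}]=\frac2{1+m^2},\qquad\Psi_m[y,e_{-m}]=\frac{-im\,\Psi_m[e_{-m}]}{1+\alpha_m}.$$

For an ordering $(j,k,m)$ of $(1,1,-2)$ they give

$$\Psi_m[e_j,e_k]=\frac{\frac15-jk\,\Psi_m[e_{-m}]}{1+\alpha_j+\alpha_k},\qquad
\Psi_m[y,e_j,e_k]=\frac{-\frac{7i}{75}-im\,\Psi_m[e_j,e_k]-jk\,\Psi_m[y,e_{-m}]}{3+\alpha_j+\alpha_k}.$$

The values are as follows.

| $(j,k,m)$ | $\Psi_m[e_{-m}]$ | $\Psi_m[y,e_{-m}]$ | $\Psi_m[e_j,e_k]$ | $\Psi_m[y,e_j,e_k]$ |
|---|---|---|---|---|
| $(1,1,-2)$ | $2/5$ | $4i/15$ | $-1/10$ | $-7i/50$ |
| $(1,-2,1)$, $(-2,1,1)$ | $1$ | $-2i/3$ | $22/35$ | $-2158i/5775$ |

We have $s=e_1+e_{-1}+ie_2-ie_{-2}$. The first constant vanishes because $s$ has no zero frequency. The second vanishes because $\Psi_m[y,e_{-m}]$ is odd in $m$.

For the third, note that $\mathcal R[y,e_j]=([y,e_j]+(2i/j)[e_j])/(1+\alpha_j)$. Only the orderings of $\pm(1,1,-2)$ have total frequency zero. The three orderings in the table contribute

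$$-i\sum_{(j,k,m)}\frac{\Psi_m[y,e_j,e_k]+(2i/j)\Psi_m[e_j,e_k]}{1+\alpha_j}=-\frac{17}{75}-\frac{2158}{5775}+\frac{22}{35}=\frac{163}{5775}.$$

Their negatives contribute the complex conjugate. □

### 5.4 Loss of Fitness

**Theorem 3.** *For every $d\ge1$, $\kappa>1$ and $\gamma$ as in Section 5.1, the landscape (7) has the following property. Put $H_N=\ell^{15}N_e^2/c_*=N^{8/(d+4)}(\log N)^{O(1)}$. Then*

$$\max_{k\le H_N}\big|\bar g^N_k-\gamma(k/H_N)\big|\to0$$

*in probability, uniformly over initial populations within distance $\log^4N$ of the origin.*

*Proof.* There are $\lceil H_N/B\rceil=N_e\ell^{O(1)}\le N$ blocks to consider.

*The population stays narrow.* Let $G=\mu(e^{y/2})\mu(e^{-y/2})$. Every individual has $\mu$-weight at least $N^{-2}$, so $G\le N^4$ implies narrowness. Kill the process when a block starts with $G>N^4$ or its event $\mathcal G$ fails, and set $G=0$ afterward.

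We have $\mathcal LG=1-(3/4+O(\epsilon))G$ and $G^*=G+1$. By Lemma 6, the values after successive blocks satisfy

$$\mathbb EG_{j+1}\le(1-\tau/2)\,\mathbb EG_j+2\tau.$$

Since $G_0\le4$, it follows that $\mathbb EG_j\le4$ for all $j$. So the probability of killing is $O(N^{-3})$.

*The population moves at constant speed.* On a narrow population, $\Phi-y_0$ is a linear combination, with bounded coefficients, of boundedly many products covered by Lemma 6. To see this, replace each $y_a$ by $y_a-y_0$ in the linear parts, which is allowed since $\sum_ac_a=0$. Then use the factors $1$, $2+\cos ky$ and $2+\sin ky$. In at most one position use also $20\ell$, $20\ell+(y-y_0)\cos ky$ or $20\ell+(y-y_0)\sin ky$. Each resulting product has $F^*=O(\ell)$.

By Lemmas 6 and 7, until killing, the increment of $\Phi$ over a block, multiplied by $1_{\mathcal G}$, has conditional mean $\tau(c_*\ell^{-6}+O(\ell^{-7}))$. Its size is $O(\ell)$. By Freedman's inequality, the accumulated fluctuation is at most $N_e^{1/2}\ell^{O(1)}$ w.o.p.

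During a block, every individual has $y$ within $O(\ell)$ of the value of $\Phi$ at its start. Therefore, with probability tending to one, every individual of every generation $k\le H_N$ satisfies

$$y/(\ell^9N_e)=k/H_N+o(1).$$

Substituting in (7) proves the theorem. □

For decreasing $\gamma$, the landscape (7) is uniformly close to a monotone slope, and the population walks down it. The last theorem removes the dependence of the landscape on $N$. Its initial density has unbounded support, which Theorem 2 permits.

**Theorem 4.** *For every $d\ge1$ and $\kappa>1$ there are a smooth $g$ satisfying (1), a density $f_0$, population sizes $N_j\to\infty$ and generations $k_j=N_j^{8/(d+4)}(\log N_j)^{O(1)}$ such that*

$$\bar g_{k_j}\to\kappa,\qquad\text{while}\qquad\bar g^{N_j}_{k_j}\to1\ \text{ in probability}.$$

*Moreover, at generation $\lceil\log^2N_j\rceil$, with probability tending to one, the whole population lies in a ball to which the model assigns mass $o(1)$.*

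*Proof.* Choose numbers $1<\kappa_j^-<\kappa_j<\kappa_j^+<\kappa_{j+1}^-$ tending to $\kappa$. Choose curves $\gamma_j$ with $\gamma_j(0)=\max\gamma_j=\kappa_j$ and $\gamma_j(1)\to1$.

We choose $N_j$ recursively. Put $w_{j+1}=N_j^{-2}$, and take each $N_j$ so large, given $w_j$ and the choices above, that the errors and failure probabilities below are at most $1/j$. Let $w_1=1-\sum_{j\ge2}w_j$.

Let $g_j$ be the landscape (7) for $\gamma_j$ and $N_j$. For large $N_j$ we have $g_j\le\kappa_j^+$ everywhere, and $g_j\ge\kappa_j^-$ within distance $\log^4N_j$ of the origin.

Take balls $\Omega_j$ with centers $o_j$ and radii $2N_j^3$, each at distance at least $N_j$ from all earlier balls. Let $0\le\chi_j\le1$ be smooth, supported in $\Omega_j$, and equal to one on the concentric ball of half the radius. Define

$$g=1+\sum_j\chi_j\,\big(g_j(\cdot-o_j)-1\big).$$

Let $f_0$ spread mass $w_j$ uniformly over the unit ball at $o_j$. Since $g$ is arbitrarily close to $\kappa$ on arbitrarily large balls, $\|S_g\|=\kappa$. Theorem 2 gives $\bar g_k\to\kappa$.

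Now run the algorithm with $N=N_j$, and put $n=\lceil\ell^2\rceil$. With probability tending to one, no individual starts in a later ball, and no mutation in the first $N^2$ generations is longer than $\ell$. Up to generation $n$, lineages started near $o_j$ then have fitness at least $\kappa_j^-$. All other lineages have fitness at most $\kappa_{j-1}^+$.

Let $q_t$ be the fraction of individuals in these other lineages, and put $\varrho=\kappa_j^-/\kappa_{j-1}^+>1$. Given such a past, $Nq_{t+1}$ is binomial with success probability at most $q_t/(q_t+\varrho(1-q_t))$. Binomial concentration keeps $q_t\le1-w_j/2$ up to generation $n$. While this holds, the conditional mean of $q_t$ contracts by a factor smaller than one and independent of $N$. So $q_n=0$ with probability tending to one.

At generation $n$, all individuals are therefore within $\ell^4$ of $o_j$. They stay where $\chi_j=1$ for the next $H_N$ generations. Theorem 3 gives the first claim, with $k_j=n+\lfloor H_N\rfloor$.

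For the last claim, paths starting near $o_{j+1}$ show that $z_n\ge\frac12N^{-2}(\kappa_{j+1}^-)^n$. Paths ending within $\ell^4$ of $o_j$ contribute at most $(\kappa_j^+)^n+o(1)$ to $z_n$. Indeed, such a path can visit a later ball only by making a step of length at least $N/n$. The ratio of the two bounds tends to zero. □

The last assertion shows that Theorem 2 cannot be obtained by approximating densities. On this landscape the predicted density is wrong after $\lceil\log^2N_j\rceil$ generations, while the predicted mean fitness stays right for polynomially many.

## 6. CONCLUSION

For proportional selection and centered Gaussian mutation on landscapes bounded between positive constants, the infinite population model predicts the mean fitness for $N^{8/(d+4)+o(1)}$ generations, and no larger exponent is valid in general. The exponent has a simple reading. Total mass can be amplified by a factor $n^{d/4}$ in $n$ generations without any lasting advantage, so sampling noise matters once $n^{1+d/4}\approx N$. Each window of that length can cost about $1/n$ in fitness, and a loss of constant size takes about $n^2$ generations.

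The results are asymptotic in $N$, with $d$ and $\kappa$ fixed. The logarithmic factors in the two bounds do not match, and the error in Theorem 2 may tend to zero slowly. Biased mutation, crossover and rank-based selection are not covered, because the proof relies on a linear, symmetrizable transition operator. Their horizons remain to be determined.
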